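# The Minimax Price of Categories: A $d^{3/2}$ Law for Linear and Smooth Nondegenerate Objectives with Category-Specific Continuous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a model while tuning its hyper-parameters means optimizing over $C$ categories, where category $c$ has its own continuous search space of dimension $d_c$. Existing worst-case guarantees pay for optimizing every category. For equal dimensions, this costs a factor $\sqrt C$ over an oracle that knows the best category. We determine the true price under unit-variance Gaussian noise in two models: bounded affine functions on Euclidean balls, and smooth functions with a nondegenerate interior maximum. Once the horizon $T$ exceeds a threshold, the minimax cumulative regret is, up to universal constants,
$$\sqrt{T\Big(\max_c d_c^{2}+\sum_c d_c^{3/2}\Big)}.$$
The threshold is polynomial in the first model. In the second it also depends on the smoothness parameter and the domains. Thus up to $\sqrt d$ categories of dimension $d$ cost only a constant factor more than one. Our method tunes each category roughly and predicts how much further tuning would gain. We also give a correctly specified linear-kernel Gaussian process prior, with a horizon-dependent scale, under which Thompson sampling across categories is polynomially suboptimal.

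## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function from noisy evaluations. Its theory measures an algorithm by cumulative regret, and is well developed when the inputs form one continuous domain (Srinivas et al. 2012; Russo and Van Roy 2014).

Many search spaces are instead unions of unrelated domains. In automated machine learning, a category is a learning algorithm and its continuous inputs are that algorithm's hyper-parameters. Nguyen et al. (2020) proposed Bandit-BO for this setting. It keeps one Gaussian process (GP) per category and uses Thompson sampling (TS) to choose both the category and the point. Their regret bound is $\sqrt C$ times the bound for an oracle that knows the best category.

This factor appears to be unavoidable. When the categories have similar optimal values, each value must be estimated accurately, and the obvious way to estimate an optimal value is to find the optimizer. Optimizing one $d$-dimensional category costs regret $d\sqrt T$, so doing it $C$ times with a shared budget costs $d\sqrt{CT}$.

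In this paper we show that comparing categories is polynomially cheaper than optimizing them. Suppose a category is tuned until its *deficit*, the gap between its optimal value and its current value, is about $\varepsilon\sqrt d$. With a suitable design, the deficit is essentially a sum of $d$ independent squared errors, so it can be predicted to within $O(\varepsilon)$. Adding this prediction to the measured score estimates the optimal value to within $O(\varepsilon)$. The regret is $d^{3/2}/\varepsilon$, whereas tuning to accuracy $\varepsilon$ costs $d^2/\varepsilon$. We prove that no adaptive procedure does better.

Our results assume unit-variance Gaussian noise, and categories that are affine on a ball or smooth with a nondegenerate interior maximum. There are three contributions:

- **An algorithm.** For sufficiently large $T$, its regret is $O\big(d_{c^*}\sqrt T+\sqrt{T\sum_c d_c^{3/2}}\big)$, where $c^*$ is the best category. The constant is universal and there are no logarithmic factors.
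- **A matching lower bound.** For sufficiently large $T$, it gives the minimax regret. It also determines, up to constants, which vectors of category-dependent guarantees below order $T/\sqrt{d_c}$ are achievable.
- **A separation from Bandit-BO.** Let $C$ lie between a universal constant and $e^d$, and let $T\ge C^2d^2$. Under a suitable linear-kernel GP prior, Bandit-BO has Bayesian regret $\Omega(d\sqrt{CT}/\log C)$, while ours is $O(d\sqrt T+d^{3/4}\sqrt{CT})$.

## 2 Related Background

### 2.1 Optimization in One Category

The regret rate $d\sqrt T$ is classical for linear functions on a ball (Rusmevichientong and Tsitsiklis 2010) and for smooth strongly concave functions (Shamir 2013). Zhang, Hadiji and Combes (2025) attain it on ellipsoids by estimating the norm of the parameter, exploring, and then committing. Our linear tuning step follows that pattern. For GP sample paths, Iwazaki (2025) and Takeno and Iwazaki (2026) prove high-probability $\tilde O(\sqrt T)$ bounds. Their constants depend on the dimension and on the sample path.

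### 2.2 Bandits over Optimizers

Treating each category as an arm is common in automated machine learning (Nguyen et al. 2020; Li et al. 2020; Balef, Vernade and Eggensperger 2025). General methods for combining bandit algorithms include those of Agarwal et al. (2017), Cutkosky, Das and Purohit (2020), and Afshar, Zhang and Pacchiano (2026).

In our linear model, one confidence ellipsoid per category (Abbasi-Yadkori, Pál and Szepesvári 2011) gives regret $\tilde O(\sqrt{T\sum_c d_c^2})$. Counting parameters would instead suggest a price of $\sqrt{T\sum_c d_c}$. The correct exponent lies strictly between these two.

Lattimore (2015) determined the achievable vectors of worst-case regrets for ordinary arms. Our category index and its analysis adapt his unbalanced version of MOSS (Audibert and Bubeck 2009).

### 2.3 Estimating an Optimal Value

A norm can be easier to estimate than the underlying vector (Ingster and Suslina 2003). Foster, Krishnamurthy and Luo (2019) and Kong, Brunskill and Valiant (2020) use this in contextual bandits. Closest in spirit, Maiti, Xu and Jamieson (2026) use adaptive norm estimation to speed up best-arm identification in linear bandits. Their criterion is the number of samples. We charge each sample its regret, which leads to a different procedure and a different exponent.

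Belitser, Ghosal and van Zanten (2012) and Akhavan, Pontil and Tsybakov (2020) estimate the optimal value of a smooth function. Our correction for the deficit is analogous to that of Akaike (1974).

## 3 The Proposed Method

### 3.1 Problem Definition

Category $c\in\{1,\dots,C\}$ has a domain $\mathcal X_c\subset\mathbb R^{d_c}$, with $d_c\ge1$, and an unknown function $f_c$. At iteration $t\le T$, the learner chooses $c_t$ and $x_t\in\mathcal X_{c_t}$. It observes $f_{c_t}(x_t)$ plus independent $\mathcal N(0,1)$ noise. The horizon $T$ is known.

Let $f_c^*=\max f_c$, let $c^*$ be any maximizer of $f_c^*$, and put $f^*=f_{c^*}^*$ and $\Delta_c=f^*-f_c^*$. Following Nguyen et al. (2020), we split the regret as
$$R_T=\underbrace{\mathbb E\sum_{t\le T}\Delta_{c_t}}_{R_T^{\rm MAB}}+\underbrace{\mathbb E\sum_{t\le T}\big[f_{c_t}^*-f_{c_t}(x_t)\big]}_{R_T^{\rm BO}}.$$
We call the terms of the second sum *tuning regret*. Each category satisfies one of the following assumptions, and the learner knows which.

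**Assumption 1 (linear model).** The domain $\mathcal X_c$ is the Euclidean unit ball, and $f_c(x)=a_c+\langle\theta_c,x\rangle$ with $|a_c|+\|\theta_c\|\le1$.

**Assumption 2 (smooth model).** The domain $\mathcal X_c$ is compact and convex and contains the unit ball. For a known $L\ge2$, the Hessian of $f_c$ is $L$-Lipschitz and has operator norm at most $L$. There is a maximizer $x_c^*$ at distance at least $1/L$ from the boundary, $|f_c^*|\le1$, and
$$f_c^*-f_c(x)\ge\|x-x_c^*\|^2/L\qquad\text{for all }x\in\mathcal X_c.$$

Assumption 1 covers ellipsoids after a change of variables. Assumption 2 does not require concavity. For some $L$, it covers any $C^3$ function with $|f_c^*|\le1$ whose global maximum is unique, interior and nondegenerate.

Throughout, we write
$$w_c=d_c^{3/2},\qquad W=\sum_c w_c,\qquad d_{\max}=\max_c d_c.$$
The letters $K$ and $\kappa$ denote large and small positive universal constants, which may change between occurrences.

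### 3.2 Sequential Setting

The main routine, Appraise$(c,\varepsilon)$, constructs a point $u$ and a prediction $\hat\delta$ of its deficit $\delta=f_c^*-f_c(u)$. It then evaluates $u$ exactly $\lceil\varepsilon^{-2}\rceil$ times, obtaining an average $\bar y$. It returns $u$ and the estimate
$$\hat f=\bar y+\hat\delta.$$
Every call uses fresh observations. We now describe $u$ and $\hat\delta$, writing $d=d_c$.

**Linear model.** A *probe at scale $\rho$* evaluates each of $\pm e_1,\dots,\pm e_d$ exactly $m=\lceil\sqrt d/(\rho\varepsilon)\rceil$ times. Half-differences of the averages give $\hat\theta\sim\mathcal N(\theta_c,vI)$, where $v=1/(2m)$. Put
$$\hat r=\sqrt{\big(\|\hat\theta\|^2-v(d-1)\big)^+}.$$

1. Probe at $\rho=1,\frac12,\frac14,\dots$ until $\hat r\ge\rho$ or $\rho\le\varepsilon$. Call the last scale $\hat\rho$.
2. Make a fresh probe at $\hat\rho$. From it, set $u=\hat\theta/\|\hat\theta\|$ and $\hat\delta=\hat r\,(1-\hat r/\|\hat\theta\|)$.

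**Smooth model.**

1. Start with $x_0=0$ and $\rho=\operatorname{diam}\mathcal X_c$. Take a smallest $\rho/(4L)$-net of $\{x\in\mathcal X_c:\|x-x_0\|\le\rho\}$. By averaging, estimate each of its values to within $\rho^2/(32L)$, with failure probability $\varepsilon^6$. Move $x_0$ to the empirically best point and halve $\rho$. Repeat until $\rho\le\varepsilon^{5/12}$.
2. Form a symmetric estimate $\hat H$ of $-\nabla^2f_c(x_0)$ by second differences with step $\varepsilon^{1/8}$, evaluating each point $\lceil1/\varepsilon\rceil$ times. Put $S=\hat H^{-1/2}$.
3. Let $h=\varepsilon^{1/3}$ and $m=\lceil\sqrt d/(\varepsilon h^2)\rceil$. Evaluate each point $x_0\pm hSe_i$ exactly $m$ times. Let $\hat g_i$ be the difference of the two averages divided by $2h$. Its noise variance is $v=1/(2mh^2)$. Set $u=x_0+S\hat g$ and $\hat\delta=vd/2$.

If $\hat H$ is not positive definite, we replace it by $I$. Any point outside the domain is projected onto it.

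Algorithm 1 schedules the appraisals. It takes a tolerance $\tau_c$ for each category, and a smaller tolerance favors that category. The starting accuracy $\varepsilon_0$ is given by Lemma 1, and $\varepsilon_k=2^{-k}\varepsilon_0$.

> **Algorithm 1: Appraise-then-Tune**
>
> Write $\hat f_{c,k}$ for the estimate from Appraise$(c,\varepsilon_k)$. Making this call adds a charge $w_c/\varepsilon_k^2$ to a counter $V_c$, initially zero.
>
> 1. For every $c$, set $k_c=0$ and call Appraise$(c,\varepsilon_0)$.
> 2. While $\sum_cV_c<T$, choose the category with the largest index
> $$\hat f_{c,k_c}+\varepsilon_{k_c}^2/\tau_c-\tau_c.$$
> Increase its $k_c$ by one and call Appraise$(c,\varepsilon_{k_c})$.
> 3. Draw $\hat c$ with probabilities proportional to $V_c$. Call Appraise$(\hat c,\sqrt{d_{\hat c}/T})$, and evaluate the returned point from then on.
>
> The run ends after $T$ evaluations, whichever step it has reached.

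The counters record charges rather than evaluations. An appraisal may use far fewer evaluations than its charge.

### 3.3 Batch Setting

An appraisal consists of $O(\log(2/\varepsilon))$ blocks, and all points in a block are chosen before any of them is evaluated. For batch size $B$, we pad each block to a multiple of $B$ and discard the extra observations.

### 3.4 Convergence Analysis

#### Upper Bound

The first lemma shows that the optimal value is estimated $\sqrt{d_c}$ times more accurately than the bound on the returned point's deficit.

**Lemma 1 (Appraisal).** *There is $\varepsilon_0\in(0,1]$ such that, for every $c$ and $\varepsilon\le\varepsilon_0$, Appraise$(c,\varepsilon)$ has the following properties:*

- *(a) it makes at most $Kw_c/\varepsilon^2$ evaluations;*
- *(b) its expected tuning regret is at most $Kw_c/\varepsilon$;*
- *(c) $\mathbb E[f_c^*-f_c(u)]\le K\varepsilon\sqrt{d_c}$;*
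- *(d) $\mathbb E(\hat f-f_c^*)^4\le K\varepsilon^4$.*

*If all categories are linear, then $\varepsilon_0=1$. Otherwise $\varepsilon_0$ depends only on $L$ and the domains.*

**Lemma 2 (Category Selection).** *If $T\ge W/\varepsilon_0^2$ and all $\tau_c\in(0,1]$, then the counters at the end of Step 2 satisfy*
$$\mathbb E\sum_c(\Delta_c+\tau_c)V_c\le K\Big(T\tau_{c^*}+\sum_c\frac{w_c}{\tau_c}+\frac W{\varepsilon_0^2}\Big).$$

Both lemmas are proved in the supplementary material. Define $T_0=\max(d_{\max}^2,W)$ if all categories are linear, and $T_0=\max(d_{\max}^2,W^2/\varepsilon_0^4)$ otherwise.

**Theorem 3 (Upper Bound).** *Suppose each category satisfies Assumption 1 or 2. For $T\ge T_0$ and $\tau_c\in[d_c/\sqrt T,1]$, Algorithm 1 has*
$$R_T\le K\Big(T\tau_{c^*}+\sum_c\frac{d_c^{3/2}}{\tau_c}\Big).$$
*In particular, $\tau_c=\max(d_c,\sqrt W)/\sqrt T$ gives*
$$R_T\le K\big(d_{c^*}\sqrt T+\sqrt{WT}\big).$$

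*Proof.* Instantaneous regret is nonnegative. We may therefore run Steps 1 and 2 to completion and then allow $T$ more evaluations for Step 3.

By Lemma 1(a), Steps 1 and 2 contribute at most $K\,\mathbb E\sum_c\Delta_cV_c$ to $R_T^{\rm MAB}$. Whether a call is made is independent of that call's own observations. Lemma 1(b) thus bounds the contribution of these steps to $R_T^{\rm BO}$ by
$$K\sum_{c,k}\mathbb P(\text{call }(c,k)\text{ is made})\,\frac{w_c}{\varepsilon_k}\le K\sum_c\Big(\frac{2w_c}{\tau_c}+\tau_c\,\mathbb EV_c\Big).$$
Here we summed a geometric series over $\varepsilon_k\ge\tau_c$, and used $1/\varepsilon_k\le\tau_c/\varepsilon_k^2$ for the other $k$.

Given $\hat c$, parts (b) and (c) of Lemma 1 bound the regret of Step 3 by
$$T\Delta_{\hat c}+Kd_{\hat c}\sqrt T\le KT(\Delta_{\hat c}+\tau_{\hat c}).$$
Since $\sum_cV_c\ge T$, the expectation of this is at most $K\,\mathbb E\sum_c(\Delta_c+\tau_c)V_c$.

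Now apply Lemma 2. Its last term is at most $\s um_cw_c/\tau_c$ when all categories are linear, and at most $\sqrt T\le T\tau_{c^*}$ otherwise. ∎

#### Lower Bound

The next lemma limits what adaptive queries can learn about the scale of a Gaussian vector.

**Lemma 4 (Adaptive Queries).** *Let $\theta\sim\mathcal N(0,s^2I_d)$. Consider a randomized adaptive experiment that makes a bounded number of observations $\langle\theta,x_i\rangle+\mathcal N(0,1)$ and always satisfies $\sum_i\|x_i\|^2\le G$. Let $\mathcal F$ be its transcript, including its auxiliary randomness. Then*
$$\mathbb E\,\big\|\mathbb E[\theta\mid\mathcal F]\big\|^2\le s^4G.$$
*If the same experiment is run with prior scale $s'$, then every $E\in\mathcal F$ satisfies*
$$\big|\sqrt{\mathbb P_{s'}(E)}-\sqrt{\mathbb P_s(E)}\big|\le|s'-s|\sqrt G.$$

It follows that any policy either pays the price of an appraisal or risks overlooking a good category. Let $N_j$ be the number of evaluations of category $j$.

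**Lemma 5 (Appraisal Is Necessary).** *There is a universal $\kappa_0>0$ with the following property. Fix $j$ and $\varepsilon\in[\sqrt{d_j/T},\,\kappa_0/\sqrt{d_j}]$. In either model there are two distributions of $f_j$: a "low" one with $-1/4\le f_j^*\le0$, and a "high" one with $f_j^*\ge\kappa_0\varepsilon$. For any policy, and any law of the other categories independent of $f_j$, at least one of the following holds:*

- *(i) under the low distribution, the expected tuning regret in category $j$ is at least $\kappa_0w_j/\varepsilon$;*
- *(ii) under the high distribution, $\mathbb P(N_j\le T/2)\ge1/128$.*

Both lemmas are proved in the supplementary material.

**Theorem 6 (Lower Bound).** *Let $T\ge Kd_{\max}^2$. Suppose that, for each $c$, a policy has regret at most $b_c$ on every instance in which $c$ is a best category. Then $b_c\ge\kappa d_c\sqrt T$ for every $c$. If also $b_j\le\kappa T/\sqrt{d_j}$ for every $j$, then*
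$$b_c\ge\kappa T\sum_j\frac{d_j^{3/2}}{b_j}\qquad\text{for every }c.$$

*Proof.* For the first claim, give every category other than $c$ a fixed function with maximum $-1/2$. Apply Lemma 5 to $c$ with $\varepsilon=\sqrt{d_c/T}$. Category $c$ is best under both distributions. Alternative (i) gives $b_c\ge\kappa_0d_c\sqrt T$, and alternative (ii) gives $b_c\ge T/512\ge\kappa d_c\sqrt T$.

For the second claim, put $\varepsilon_j=K_1b_j/T$ for a large universal $K_1>256/\kappa_0$. The first claim and the upper restriction on $b_j$ place $\varepsilon_j$ in the range of Lemma 5. Give $c$ a fixed function with maximum zero, and draw each other category independently from its low distribution.

Suppose (ii) held for some $j\ne c$. Switching $j$ to its high distribution would make it best, with average regret at least $\kappa_0\varepsilon_jT/256>b_j$. This is a contradiction. Hence (i) holds for every $j\ne c$, and summing gives
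$$b_c\ge\kappa T\sum_{j\ne c}w_j/b_j.$$
Finally, the first claim gives $Tw_c/b_c\le Kb_c$, which accounts for $j=c$. ∎

**Corollary 7 (Minimax Regret).** *Under Assumptions 1 and 2, for $T\ge\max(T_0,Kd_{\max}W)$,*
$$\inf_{\rm policies}\ \sup_{\rm instances}R_T\ \asymp\ \sqrt{T\Big(d_{\max}^2+\sum_cd_c^{3/2}\Big)},$$
*with universal constants. The term $\sqrt{WT}$ is also a lower bound, up to a universal constant, on the Bayesian regret for a known prior with independent categories.*

*Proof.* Theorem 3 gives the upper bound, and Theorem 6 gives the lower bound $\kappa d_{\max}\sqrt T$.

Put $\varepsilon=\sqrt{W/T}$. Independently for each $j$, use its high distribution with probability $w_j/(2W)$ and its low distribution otherwise. All categories are low with probability at least $1/2$. Exactly category $j$ is high with probability at least $w_j/(4W)$.

Apply Lemma 5 to each $j$ with all other categories low. Alternative (i) contributes at least $\kappa w_j/\varepsilon$ to the Bayesian regret. Alternative (ii) contributes at least $\kappa(w_j/W)\varepsilon T$. Both equal $\kappa w_j\sqrt{T/W}$. The contributions concern different categories or disjoint events, so they add to $\kappa\sqrt{WT}$. ∎

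Taking $\tau_c=b_c/T$ in Theorem 3 also matches Theorem 6 for unequal targets. For the horizons above and targets $b_c\le\kappa T/\sqrt{d_c}$, a vector is achievable up to universal constants exactly when, up to such constants,
$$b_c\ge d_c\sqrt T\quad\text{and}\quad b_c\ge T\sum_jd_j^{3/2}/b_j\qquad\text{for all }c.$$

#### Efficiency Compared with Bandit-BO

For equal dimensions, the oracle's regret is of order $d\sqrt T$ and the minimax regret is of order $d\sqrt T+d^{3/4}\sqrt{CT}$. Bandit-BO draws a function from each category's posterior and evaluates the overall maximizer. It pays nearly the full factor $\sqrt C$, even with the correct prior.

**Theorem 8 (Suboptimality of Bandit-BO).** *Let $K\le C\le e^d$ and $T\ge C^2d^2$. There is $s>0$, depending on $C,d,T$, with the following property. If the $f_c$ are independent zero-mean GPs on the unit ball of $\mathbb R^d$ with kernel $s^2\langle x,x'\rangle$, then*
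$$\operatorname{BayesRegret}(\text{Bandit-BO})\ge\kappa\,\frac{d\sqrt{CT}}{\log C},$$
$$\operatorname{BayesRegret}(\text{Algorithm 1})\le K\big(d\sqrt T+d^{3/4}\sqrt{CT}\big).$$

The proof is in the supplementary material. At $C=\lceil\sqrt d\rceil$, the ratio is at least of order $d^{1/4}/\log d$.

#### Batch Setting

**Corollary 9.** *With batch size $B$, the bounds of Theorem 3 hold with an additional term $O(BC\log^2(2T))$. Its constant is universal when all categories are linear, and otherwise depends on $L$ and the domains.*

*Proof.* Each category receives $O(\log(2T))$ calls, each with $O(\log(2T))$ blocks. Each block needs fewer than $B$ padding evaluations, whose regret is bounded. The remaining evaluations form an initial segment of a sequential run. ∎

## 4 Discussion

The upper bound holds for every instance. It therefore holds under any joint prior supported on the two models, however the categories are correlated. Corollary 7 shows that independence does not remove the $\sqrt{WT}$ term in the worst case.

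That worst case consists of categories whose optimal values differ by order $T^{-1/2}$. Under a fixed prior such near ties may be rare, and the price of categories may be smaller. The prior in Theorem 8 depends on the horizon for this reason.

The saving relies on the shape of the maximum and on the known noise variance. If each category consists of $d$ unrelated arms, the minimax regret is of order $\sqrt{CdT}$ and the factor $\sqrt C$ is necessary. Our results do not cover linear functions on boxes, or general balls in a reproducing kernel Hilbert space. In the smooth model the leading constant is universal, but $T_0$ can be exponential in the dimension. We have not optimized constants or run experiments.

## 5 Conclusion

For affine functions on balls and smooth functions with nondegenerate interior maxima, we have determined the minimax regret with category-specific continuous inputs at sufficiently long horizons. Under the square root, only one category contributes its tuning cost $d_c^2$. Every other category contributes an appraisal cost $d_c^{3/2}$. The saving comes from predicting the benefit of further tuning before paying for it.

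# Supplementary Material

## A Theoretical Analysis

### A.1 Proof of Lemma 1 (Linear Model)

We drop the category index and put $r=\|\theta\|$, so that $\delta=r-\langle\theta,u\rangle$.

**One probe.** Write $\hat\theta=\theta+\sqrt v\,\xi$ in an orthonormal basis whose first vector is along $\theta$ (any basis if $\theta=0$). Define
$$A=r+\sqrt v\,\xi_1,\qquad Q=\sum_{i\ge2}\xi_i^2,\qquad Y=\xi_1^2+\frac Qd+\frac{|Q-d+1|}{\sqrt d}.$$
Then $\|\hat\theta\|^2=A^2+vQ$, and $\mathbb EY^5\le K$ uniformly in $d$. Put $\lambda=\rho\varepsilon Y$. Since $v\sqrt d\le\rho\varepsilon$,
$$|A-r|\le\sqrt\lambda,\qquad|\hat r^2-A^2|\le\lambda,\qquad v|\xi_1|\sqrt Q\le\lambda.$$
The first two inequalities give
$$|\hat r-r|\le2\sqrt\lambda.\tag{1}$$

We claim that
$$|\hat\delta-\delta|\le8\min\{\sqrt\lambda,\ \lambda/r\}.\tag{2}$$
If $r\le2\sqrt\lambda$, then $\delta\le2r$ and $\hat\delta\le\hat r$ both lie in $[0,4\sqrt\lambda]$, which proves (2).

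Otherwise $A\ge r/2$. The function $\psi(t)=t(1-t/\|\hat\theta\|)$ is 1-Lipschitz on $[0,\|\hat\theta\|]$. We have $\hat\delta=\psi(\hat r)$ and $\delta=r(1-A/\|\hat\theta\|)$. Since $1-A/\|\hat\theta\|\le\sqrt{vQ}/A$,
$$|\delta-\psi(A)|\le\frac{v|\xi_1|\sqrt Q}{A}\le\frac{2\lambda}r,\qquad|\psi(\hat r)-\psi(A)|\le\frac{|\hat r^2-A^2|}{A}\le\frac{2\lambda}r.$$
Their sum is at most $4\lambda/r\le2\sqrt\lambda$, proving (2).

For $r>0$, we also have $\delta=\frac r2\|u-\theta/r\|^2$ and $\|u-\theta/r\|\le2\|\hat\theta-\theta\|/r$. Hence
$$\mathbb E\delta\le\min\{2r,\ 2\rho\varepsilon\sqrt d/r\}.\tag{3}$$

**The chosen scale.** Put $\bar r=\max(r,\varepsilon)$. By (1), stopping at a scale $\rho\ge2\bar r$ requires $Y\ge\rho/(16\bar r)$. This has probability at most $K(\bar r/\rho)^5$.

Continuing past a scale $\rho\le r/2$ requires $\rho>\varepsilon$ and, by (1), $Y\ge r^2/(16\rho^2)$. This has probability at most $K(\rho/r)^2$. Summing over dyadic scales gives
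$$\mathbb E(\hat\rho/\bar r)^4\le K,\qquad\mathbb E(r/\hat\rho)\le K.\tag{4}$$

**The four properties.** The probes use at most $12w/(\hat\rho\varepsilon)$ evaluations in total, and $\hat\rho>\varepsilon/2$. This proves (a).

Apply (3) to the fresh probe, conditionally on $\hat\rho$. Use its first bound if $r\le\varepsilon$, and its second bound with (4) otherwise. This proves (c).

Each probe evaluation has tuning regret at most $2r$, so by (4) the probes cost at most $Kw/\varepsilon$ in expectation. By (c), the evaluations at $u$ cost at most $K\sqrt d/\varepsilon$. This proves (b).

Finally, $\hat f-f_c^*$ is $\hat\delta-\delta$ plus Gaussian noise of variance at most $\varepsilon^2$. The fresh probe's $Y$ is independent of $\hat\rho$. Use the first bound in (2) if $r\le\varepsilon$, and the second otherwise. Together with (4), this proves (d). ∎

### A.2 Proof of Lemma 1 (Smooth Model)

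In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform over the model and may depend on $L$ and the domain. Put $\ell=\log(1/\varepsilon)$ and $H=-\nabla^2f(x^*)$. Assumption 2 gives
$$\tfrac2LI\preceq H\preceq LI,\qquad f(x^*)-f(x)\le\tfrac L2\|x-x^*\|^2.$$

**Step 1.** Suppose $\|x_0-x^*\|\le\rho$. Some net point has deficit at most $\rho^2/(32L)$. If the estimates are accurate, the selected point has deficit at most $3\rho^2/(32L)$. By quadratic growth, it is within $\rho/2$ of $x^*$.

Each net has $O(1)$ points, each evaluated $O(\ell\rho^{-4})$ times. Thus Step 1 uses $O(\ell\varepsilon^{-5/3})$ evaluations. Except with probability $O(\varepsilon^5)$, its tuning regret is $O(\ell\varepsilon^{-5/6})$ and it ends with $\|x_0-x^*\|\le\varepsilon^{5/12}$.

**Step 2.** The second differences have bias $O(\varepsilon^{1/8})$. Except with probability $O(\varepsilon^5)$, their noise is $O(\sqrt\ell\,\varepsilon^{1/4})$. Therefore $\|\hat H-H\|=O(\varepsilon^{1/8})$. The tuning regret of this step is $O(\varepsilon^{-3/4})$.

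**Step 3.** Condition on these good events. We have $SHS=I+O(\varepsilon^{1/8})$ and $\|x_0-x^*\|=o(h)$. Each evaluated point is in the domain and has deficit $(\frac12+o(1))h^2$. For small $\varepsilon$, the tuning regret is thus at most $2dmh^2\le4w/\varepsilon$.

With $\xi$ a fresh standard Gaussian vector, Taylor expansion gives
$$\hat g=S\nabla f(x_0)+O(h^2)+\sqrt v\,\xi,\qquad\nabla f(x_0)=H(x^*-x_0)+O(\varepsilon^{5/6}).$$
Since $S^2H=I+O(\varepsilon^{1/8})$ and $\frac5{12}+\frac18=\frac{13}{24}$,
$$u-x^*=\sqrt v\,S\xi+O(\varepsilon^{13/24}).$$
Except with probability $O(\varepsilon^5)$, we have $\|\xi\|\le\ell$. In that case $u$ needs no projection, and expansion at $x^*$ gives
$$\delta=\tfrac v2\|\xi\|^2+o(\varepsilon).$$

Now $v\le\varepsilon/(2\sqrt d)$ and $\mathbb E(\|\xi\|^2-d)^4\le Kd^2$. On the good events, the deficit therefore has mean at most $K\varepsilon\sqrt d$, and $\hat\delta-\delta=\frac v2(d-\|\xi\|^2)+o(\varepsilon)$ has fourth moment at most $K\varepsilon^4$.

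The failure events contribute $O(\varepsilon^5)$ to both quantities, because deficits are $O(1)$. They contribute $O(\varepsilon^3)$ to the expected tuning regret. Steps 1–3 always use $o(\varepsilon^{-2})$ evaluations, and the final evaluations at $u$ have expected tuning regret at most $K\sqrt d/\varepsilon$. Choosing $\varepsilon_0$ small enough absorbs every lower-order term and proves (a)–(d) with universal constants. ∎

### A.3 Proof of Lemma 2

Generate the outcomes of all calls $(c,k)$ independently in advance. Put $e_{c,k}=\hat f_{c,k}-f_c^*$ and $g_c=\Delta_c+\tau_c$. The index of category $c$ at level $k$ is
$$I_{c,k}=f^*-g_c+e_{c,k}+\varepsilon_k^2/\tau_c.$$

Let $\Gamma=\sup_k(f^*-I_{c^*,k})^+$ and $\tau=\tau_{c^*}$. Then
$$\Gamma\le\tau+\sum_k\big(|e_{c^*,k}|-\varepsilon_k^2/\tau\big)^+.$$
By Lemma 1(d), a summand with $\varepsilon_k\le\tau$ has mean at most $K\varepsilon_k$. For $\varepsilon_k>\tau$, the inequality $(x-b)^+\le x^4/b^3$ bounds its mean by $K\tau^3/\varepsilon_k^2$. Both series are geometric, so $\mathbb E\Gamma\le K\tau$.

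Each call in Step 2 has four times the charge of an earlier call. Hence $\sum_cV_c\le5T$ at termination. Categories with $g_c\le2\Gamma$ therefore contribute at most $10T\Gamma$ to $\sum_cg_cV_c$. Since $g_c\le3$, the initial calls contribute at most $3W/\varepsilon_0^2$.

Call $(c,k+1)$ is made only if $I_{c,k}\ge f^*-\Gamma$. When $g_c>2\Gamma$, this requires
$$e_{c,k}+\varepsilon_k^2/\tau_c\ge g_c/2.$$
The call's contribution is $4g_cw_c/\varepsilon_k^2$. Summing over all levels with $\varepsilon_k^2\ge g_c\tau_c/4$ gives at most $Kw_c/\tau_c$.

At any other level, the displayed event requires $e_{c,k}\ge g_c/4$, which has probability at most $K\varepsilon_k^4/g_c^4$. These levels contribute in expectation at most
$$\sum_{k:\,\varepsilon_k^2<g_c\tau_c/4}\frac{Kw_c\varepsilon_k^2}{g_c^3}\le\frac{Kw_c\tau_c}{g_c^2}\le\frac{Kw_c}{\tau_c}.$$
Adding the contributions proves the lemma. ∎

### A.4 Proof of Lemma 4

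The choice of each query and the decision to stop depend on $\theta$ only through earlier observations. The posterior is therefore $\mathcal N(\mu,\Sigma)$ with
$$\Sigma=\Big(s^{-2}I+\sum_ix_ix_i^\top\Big)^{-1}.$$
Apply $(1+t)^{-1}\ge1-t$ and $(1+t)^{-2}\ge1-2t$ to the eigenvalues of $s^2\sum_ix_ix_i^\top$. This gives
$$\operatorname{tr}\Sigma\ge ds^2-s^4G,\qquad\operatorname{tr}\Sigma^2\ge ds^4-2s^6G.$$
The first claim follows from $\mathbb E\|\mu\|^2=ds^2-\mathbb E\operatorname{tr}\Sigma$.

Next, $\operatorname{Var}\|\theta\|^2=2ds^4$, while
$$\operatorname{Var}(\|\theta\|^2\mid\mathcal F)=2\operatorname{tr}\Sigma^2+4\mu^\top\Sigma\mu\ge2\operatorname{tr}\Sigma^2.$$
The law of total variance gives $\operatorname{Var}\big(\mathbb E[\|\theta\|^2\mid\mathcal F]\big)\le4s^6G$.

The function $\mathbb P(E\mid\theta)$ does not depend on $s$. Differentiating the prior density, conditioning on $\mathcal F$, and applying Cauchy–Schwarz gives
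$$\Big|\frac{\mathrm d}{\mathrm ds}\mathbb P_s(E)\Big|=s^{-3}\Big|\mathbb E\big[\mathbf 1_E(\|\theta\|^2-ds^2)\big]\Big|\le2\sqrt{G\,\mathbb P_s(E)}.$$
Either $\mathbb P_s(E)=0$ for every $s$, or it is positive for every $s$. In the latter case, $\sqrt{\mathbb P_s(E)}$ has derivative at most $\sqrt G$ in absolute value. Integration completes the proof. ∎

### A.5 Proof of Lemma 5

**The distributions.** Write $d=d_j$. Let $p$ and $q$ be the $1/128$ and $127/128$ quantiles of the norm of a standard Gaussian vector in $\mathbb R^d$. This norm has variance at most one, and $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$ for $t<1$. Hence
$$q-p\le K,\qquad\kappa\sqrt d\le p\le q\le K\sqrt d.$$
Define a scale $s$, a function $f_j$, and a *load* for each query as follows.

| Model | $s$ | $f_j(x)$ | Load of $x$ |
|---|---|---|---|
| Linear | $\varepsilon$ | $\langle\theta,x\rangle-sq$ | $1$ |
| Smooth | $\sqrt\varepsilon/d^{1/4}$ | $\langle\theta,x\rangle-\frac12\lVert x\rVert^2-\frac12s^2q^2$ | $\lVert x\rVert^2+s^2d$ |

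Put $s'=s(q+1)/p$, so that $0<s'-s\le Ks/\sqrt d$.

The low distribution is $\theta\sim\mathcal N(0,s^2I)$ conditioned on $sp\le\|\theta\|\le sq$. The high distribution is $\theta\sim\mathcal N(0,s'^2I)$ conditioned on $s'p\le\|\theta\|\le s'q$, with the same formula for $f_j$. Each conditioning event has probability $63/64$.

For small $\kappa_0$ we have $s'q\le1/4$, so the functions belong to their model. The optimal value is $\|\theta\|-sq$ in the linear model and $(\|\theta\|^2-s^2q^2)/2$ in the smooth model. It lies in $[-1/4,0]$ under the low distribution. Under the high distribution, $\|\theta\|\ge s(q+1)$, so it is at least $\kappa\varepsilon$.

**The experiment.** Let $G=\eta d/s^2$ for a small universal $\eta$. Stop the policy just before it would make an evaluation that takes the total load in category $j$ above $G$. Treat the other categories and their noise as auxiliary randomness. A query's load is at least $\|x\|^2$, so Lemma 4 applies under the unconditioned Gaussian priors.

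Let $E$ be the event that the policy is never stopped. In both models, on $E$,
$$N_j\le\eta d/\varepsilon^2\le T/2.$$

**Case 1: $\mathbb P_s(E)>1/32$.** We have $(s'-s)\sqrt G\le K\sqrt\eta$. For small $\eta$, Lemma 4 gives $\mathbb P_{s'}(E)\ge3/128$. After conditioning, $E$ still has probability at least $1/128$. This proves (ii).

**Case 2: $\mathbb P_s(E)\le1/32$.** On $E^c$, let $x_1,\dots,x_n$ be the queries chosen in category $j$, including the one that exceeds the cap. They are determined by the transcript, and their total load exceeds $G$. Let $\bar x$ be their average and put $\hat u=\bar x/\|\bar x\|$. On $E$, or when $\bar x=0$, put $\hat u=e_1$.

Define $M=\{\langle\theta,\hat u\rangle\le\|\theta\|/2\}$. Pointwise,
$$\langle\theta,\hat u\rangle\ge\tfrac12\|\theta\|-\tfrac32\|\theta\|\mathbf 1_M.$$
Lemma 4 gives $\mathbb E\langle\theta,\hat u\rangle\le s\sqrt{\eta d}$. Also $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=s\sqrt{2d/\pi}$. By Cauchy–Schwarz,
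$$\sqrt{\mathbb P_s(M)}\ge\tfrac23\Big(\tfrac12\sqrt{2/\pi}-\sqrt\eta\Big)\ge\tfrac14,$$
provided $\sqrt\eta\le1/50$. Thus $M\cap E^c$ has probability at least $\frac1{16}-\frac1{32}-\frac1{64}=\frac1{64}$ under the low distribution.

On this event, the tuning regret of these queries in the linear model is
$$n\big(\|\theta\|-\langle\theta,\bar x\rangle\big)\ge n\|\theta\|/2\ge Gsp/2.$$
In the smooth model, $n\langle\theta,\bar x\rangle\le\frac14\big(n\|\theta\|^2+\sum_i\|x_i\|^2\big)$, so the tuning regret is
$$\tfrac12\sum_i\|x_i-\theta\|^2\ge\tfrac14\Big(\sum_i\|x_i\|^2+n\|\theta\|^2\Big)\ge\kappa G.$$
Both lower bounds are at least $\kappa\eta\,d^{3/2}/\varepsilon$. This proves (i) after decreasing $\kappa_0$. ∎

### A.6 Proof of Theorem 8

Here $f_c(x)=\langle\theta_c,x\rangle$ with independent $\theta_c\sim\mathcal N(0,s^2I)$, so $f^*=\max_c\|\theta_c\|$. Put $\ell=\log C\in[1,d]$. For a large constant $\beta$ and then a small constant $\eta$, choose
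$$n=\big\lceil\beta\sqrt\ell\,T/C\big\rceil,\qquad s^2=\frac{\eta d}{n\ell^{3/2}}.$$
Since $T\ge C$, we have $Cn\le2\beta\sqrt\ell\,T$.

We use two facts about $\chi_d^2$. By Stirling's formula, its density is at least $\kappa/\sqrt d$ on $[d,d+\sqrt d]$. By Laurent and Massart (2000, Lemma 1),
$$\mathbb P\big(\chi_d^2\ge d+2\sqrt{dx}+2x\big)\le e^{-x}\qquad(x>0).$$

**A change of scale.** Define $z$ by $\mathbb P(\|\theta_1\|>z)=4/C$. Then $\mathbb P(f^*\le z)\le e^{-4}<1/50$. Write $z=s'\sqrt d$ and $s'^2=(1+\alpha)s^2$. For $C\ge K$, the two facts give
$$0<\alpha\le4\sqrt{\ell/d},\qquad s'-s\le2s\sqrt{\ell/d}.$$

The density ratio of $\mathcal N(0,s^2I)$ to $\mathcal N(0,s'^2I)$ equals
$$\Lambda\exp\Big\{-\frac\alpha2\Big(\frac{\|\theta\|^2}{s'^2}-d\Big)\Big\},$$
where $\Lambda$ is its value at $\|\theta\|=z$. Integrating over $\|\theta\|>z$ gives
$$\frac4C\ge\Lambda e^{-2}\,\mathbb P\big(d<\chi_d^2\le d+\sqrt{d/\ell}\big)\ge\frac{\kappa\Lambda}{\sqrt\ell}.$$
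Thus $C\Lambda\le K\sqrt\ell$.

**The best category receives few evaluations.** Let $E=\{N_1\ge n\}$. By symmetry and Markov's inequality, $\mathbb P_s(E)\le T/(Cn)\le1/(\beta\sqrt\ell)$.

The event $E$ is determined by an experiment with at most $n$ observations of category 1. Change the scale of $\theta_1$ to $s'$, keeping the policy and the other categories unchanged. Lemma 4 gives
$$\mathbb P_{s'}(E)\le2\mathbb P_s(E)+2(s'-s)^2n\le\frac{2/\beta+8\eta}{\sqrt\ell}.$$
The density ratio is at most $\Lambda$ on $\|\theta_1\|>z$. For large $\beta$ and small $\eta$, it follows that
$$\mathbb P(N_{c^*}\ge n)\le\tfrac1{50}+C\,\mathbb P_s(E,\ \|\theta_1\|>z)\le\tfrac1{50}+C\Lambda\,\mathbb P_{s'}(E)\le\tfrac1{10}.$$

**Regret of Bandit-BO.** Call an iteration *early* if the selected category has previously been evaluated fewer than $n$ times. Given the past, TS selects $c_t$ with the conditional law of $c^*$. Each iteration is therefore early with probability at least $9/10$.

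Let $\mu_{c,i}$ be the posterior mean of $\theta_c$ just before its $i$-th evaluation, or at the horizon if that evaluation never occurs. For $i\le n$, Lemma 4 gives $\mathbb E\|\mu_{c,i}\|^2\le s^4n$. By Cauchy–Schwarz, the expected total function value over early iterations is at most
$$\sum_c\sum_{i\le n}\mathbb E\big[\mathbf 1_{\{N_c\ge i\}}\|\mu_{c,i}\|\big]\le\sqrt T\sqrt{Cn\cdot s^4n}\le Ts\sqrt d\,\sqrt{2\beta\eta}\le\tfrac14Ts\sqrt d,$$
after decreasing $\eta$ if necessary.

Since $z\ge s\sqrt d$ and $f^*\ge0$, the Bayesian regret of the early iterations alone is at least
$$Ts\sqrt d\,\big(1-\tfrac1{10}-\tfrac1{50}-\tfrac14\big)\ge\tfrac12Ts\sqrt d.$$
Substituting $s^2\ge\eta Cd/(2\beta\ell^2T)$ proves the first inequality.

**Regret of Algorithm 1.** Use the equal tolerances from Theorem 3. When $f^*\le1$, Assumption 1 holds, so that theorem applies. The remaining event contributes at most
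$$2T\,\mathbb E\big[f^*\mathbf 1_{\{f^*>1\}}\big]\le2T\sum_c\mathbb E\|\theta_c\|^4\le6TCd^2s^4.$$
Since $s^2\le Cd/T$ and $T\ge C^2d^2$, this is at most $6C^3d^4/T\le6d\sqrt T$. The second inequality follows. ∎
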